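\documentclass[11pt, letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Short Consistency Proof for the PC Algorithm with Reversed-order Pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The PC algorithm learns a causal graph from conditional independence tests. Zhang, Tian, Johnson, Zhang and Jiang introduced a version that tries the largest conditioning sets first. Their main theorem states that, on Gaussian data of growing dimension, it recovers the skeleton and the Markov equivalence class with error probability $O(e^{-CN^{1-2b}})$, where $N$ is the sample size and the nonzero partial correlations are at least of order $N^{-b}$. We give a short, self-contained proof of this theorem. The absolute Fisher statistic is the maximum of a log-ratio of two residual variances. Hence all tests are correct at once when the sample variance has small relative error in every direction, and this event is controlled by a single chi-square tail bound. The proof needs no distribution theory of sample correlations, no linearization of the $z$-transform and no enumeration of tests. It keeps the original significance level, gives an explicit finite-sample bound, and dispenses with two of the original hypotheses.
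\end{abstract}

\section{Introduction}
Causal discovery asks which cause-effect relations among a set of variables can be learned from observational data. A standard method is the PC algorithm \cite{spirtes1991,spirtes2000}, which removes an edge from the complete graph whenever some conditioning set makes its endpoints independent. Zhang et al.\ \cite{zhang2021} proposed to search these sets in decreasing order of size. Their main result is that this algorithm is consistent when the number $n$ of variables grows with the sample size $N$, with no bound on the degrees of the graph.

The difficulty is that exponentially many tests may be performed. Kalisch and B\"uhlmann \cite{kalisch2007} analyzed the conventional PC algorithm one test at a time. They bounded the tail of a sample correlation through Hotelling's density \cite{hotelling1953}, passed to partial correlations by a theorem of Fisher \cite{fisher1924}, linearized the $z$-transform, and summed over the tests. The proof in \cite{zhang2021} follows this plan, and Giudice et al.\ \cite{giudice2021} appeal to it for their dual PC algorithm. Wang et al.\ \cite{wang2024} obtained a tail bound for a single test without Hotelling's density. Harris and Drton \cite{harris2012} controlled all tests by the entrywise error of the correlation matrix, at a cost in the dimension and the smallest eigenvalue. Outside causal discovery, D\"umbgen \cite{duembgen1998} derived simultaneous confidence bounds for partial correlations from the extreme eigenvalues of $\Sigma^{-1}\widehat\Sigma$, where $\Sigma$ and $\widehat\Sigma$ are the true and estimated covariance matrices.

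We adopt D\"umbgen's point of view and show that everything the consistency theorem needs from it can be proved in a few lines. The paper makes two contributions.

\begin{itemize}
\item \textbf{A direct treatment of the test statistic}. We express the absolute Fisher statistic through maxima and minima of variances. One formula then handles the conditioning, the normalization and the $z$-transform, for all tests together.

\item \textbf{A short proof at full strength}. We prove the skeleton and equivalence class theorems of \cite{zhang2021} with the same significance level and rate. We need neither their upper bound $M<1$ on the partial correlations nor their growth condition on maximal separating sets.
\end{itemize}

Section~\ref{sec:prelim} describes the model and the algorithm. Section~\ref{sec:tests} gives the event on which all tests are accurate. Section~\ref{sec:consistency} states the consistency theorems and compares the proof with earlier ones, and Section~\ref{sec:conclusion} concludes. The complete proofs are in the appendix.

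\section{Preliminaries}\label{sec:prelim}
\subsection{Gaussian Bayesian Network}
Let $G$ be a directed acyclic graph (DAG) on $\mathcal V=\{1,\ldots,n\}$, $n\ge2$. Its \textit{skeleton} $G_{skeleton}$ is the underlying undirected graph. A \textit{path} has distinct nodes and may traverse edges in either direction. An interior node of a path is a \textit{collider} if both of its edges on the path point into it, and a \textit{non-collider} otherwise.

Throughout, $(i,j,\mathcal K)$ denotes two distinct nodes and a set $\mathcal K\subseteq\mathcal V\setminus\{i,j\}$. The set $\mathcal K$ \textit{blocks} a path between $i$ and $j$ if it contains a non-collider of the path, or if some collider of the path is outside $\mathcal K$ and has no descendant in $\mathcal K$. It \textit{$d$-separates} $i$ and $j$ if it blocks all paths between them. A \textit{$v$-structure} is a path $i\to k\leftarrow j$ with $i,j$ non-adjacent. The Markov equivalence class of $G$ is represented by its completed partially directed acyclic graph $G_{CPDAG}$. Meek's orientation rules, applied to the skeleton with exactly the $v$-structures oriented, return $G_{CPDAG}$ \cite{meek1995}.

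We observe $N$ independent copies of $X_{\mathcal V}\sim\mathcal N(\boldsymbol\mu,\Sigma)$, with $\Sigma$ positive definite. Let $\widehat\Sigma$ be the sample covariance matrix with divisor $N-1$. For a positive definite $n\times n$ matrix $A$ and $\mathcal I=\{i,j\}$, put
\begin{equation}\label{eq:schur}
\begin{bmatrix}h_{11}&h_{12}\\ h_{12}&h_{22}\end{bmatrix}
=A_{\mathcal I\mathcal I}-A_{\mathcal I\mathcal K}A_{\mathcal K\mathcal K}^{-1}A_{\mathcal K\mathcal I},
\qquad
\rho_{ij\cdot\mathcal K}(A)=\frac{h_{12}}{\sqrt{h_{11}h_{22}}}.
\end{equation}
The true and sample \textit{partial correlations} are $\rho_{ij\cdot\mathcal K}=\rho_{ij\cdot\mathcal K}(\Sigma)$ and $r_{ij\cdot\mathcal K}=\rho_{ij\cdot\mathcal K}(\widehat\Sigma)$. The distribution is \textit{faithful} to $G$ if its conditional independences are exactly the $d$-separations of $G$. In that case $\rho_{ij\cdot\mathcal K}=0$ if and only if $\mathcal K$ $d$-separates $i$ and $j$.

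\subsection{The Reverse Order Pruning PC Algorithm}
For an undirected graph $U$, let $adj(U,i,j)$ be the set of nodes other than $i,j$ that are adjacent to $i$ or to $j$. Let $path(U,i,j)$ be the set of nodes lying on some path between $i$ and $j$. Algorithm~\ref{alg:reverse} restates the procedure of \cite{zhang2021}. Our results hold for any order of the pairs and sets within a stage. They also hold for the stable variant, which postpones deletions to the end of each stage as in \cite{colombo2014}.

\begin{algorithm}[htbp]
\caption{Reverse order pruning PC \cite{zhang2021}}
\label{alg:reverse}
\begin{algorithmic}[1]
\STATE \textbf{Phase I.} Let $U$ be the complete undirected graph on $\mathcal V$
\FOR{$l=n-2,\ldots,0$}
\FOR{each pair $i,j$ adjacent in $U$}
\FOR{each $\mathcal K\subseteq adj(U,i,j)\cap path(U,i,j)$ of size $l$}
\STATE If the test of $(i,j,\mathcal K)$ accepts, delete $i-j$ from $U$ and record $\mathcal K$ for this pair
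\ENDFOR
\ENDFOR
\ENDFOR
\STATE \textbf{Phase II.} Orient $i-k-j$ as $i\to k\leftarrow j$ whenever $i,j$ are non-adjacent and no set recorded for them contains $k$; then apply Meek's rules
\end{algorithmic}
\end{algorithm}

\subsubsection{Oracle Version}
Call the test of $(i,j,\mathcal K)$ \textit{correct} if it accepts when $\mathcal K$ $d$-separates $i$ and $j$, and rejects otherwise.

\begin{proposition}\label{prop:oracle}
If all tests are correct, Phase I returns $G_{skeleton}$ and Phase II returns $G_{CPDAG}$.
\end{proposition}

The proof, in Appendix~\ref{app:oracle}, is the classical argument with parent sets \cite{spirtes2000}. It does not depend on the order of the stages.

\subsubsection{Sampling Version}
Let $F_z(t)=\frac12\ln\frac{1+t}{1-t}$ be Fisher's $z$-transform and $\Phi$ the standard normal distribution function. At significance level $\alpha$, the test of $(i,j,\mathcal K)$ accepts when
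\begin{equation}\label{eq:test}
|F_z(r_{ij\cdot\mathcal K})|\le\tau_{\mathcal K}:=\frac{\Phi^{-1}(1-\alpha/2)}{\sqrt{N-|\mathcal K|-3}}.
\end{equation}
We write $\widehat G_{skeleton}$ and $\widehat G_{CPDAG}$ for the outputs of the two phases with these tests.

\section{One Event for All Tests}\label{sec:tests}
For $0<\varepsilon<1$, let $E_\varepsilon$ be the event that
\begin{equation}\label{eq:event}
(1-\varepsilon)\,x^T\Sigma x\le x^T\widehat\Sigma x\le(1+\varepsilon)\,x^T\Sigma x
\qquad\text{for all }x\in\mathbb R^n.
\end{equation}
In words, the variance of every linear combination of the variables is estimated with relative error at most $\varepsilon$. On this event $\widehat\Sigma$ is positive definite.

\subsection{A Two-variable Example}
If $X_1$ and $X_2$ have equal variances and correlation $\rho$, then
\[
F_z(\rho)=\frac12\ln\frac{\operatorname{Var}(X_1+X_2)}{\operatorname{Var}(X_1-X_2)}.
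\]
Relative errors of at most $\varepsilon$ in the numerator and denominator move the right side by at most $F_z(\varepsilon)$, however close $|\rho|$ is to $1$. In general, unequal variances are handled by a maximum over the relative scale of the two variables, and conditioning by a minimum over regression coefficients. Neither operation increases the error.

\subsection{The Fisher Statistic as a Variance Ratio}
For a positive definite matrix $A$, a triple $(i,j,\mathcal K)$ and $s\in\mathbb R$, define
\begin{equation}\label{eq:V}
V_A(s)=\min\big\{x^TAx:\ x_i=1,\ x_j=s,\ x_k=0\text{ for }k\notin\mathcal K\cup\{i,j\}\big\}.
\end{equation}
Thus $V_\Sigma(s)$ is the residual variance of $X_i+sX_j$ after regression on $X_{\mathcal K}$.

\begin{proposition}\label{prop:ratio}
For every positive definite $A$ and every $(i,j,\mathcal K)$,
\begin{equation}\label{eq:ratio}
\big|F_z(\rho_{ij\cdot\mathcal K}(A))\big|=\max_{s\in\mathbb R}\ \frac12\ln\frac{V_A(s)}{V_A(-s)}.
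\end{equation}
Consequently, on $E_\varepsilon$, all triples $(i,j,\mathcal K)$ satisfy
\begin{equation}\label{eq:stable}
\Big|\,|F_z(r_{ij\cdot\mathcal K})|-|F_z(\rho_{ij\cdot\mathcal K})|\,\Big|\le F_z(\varepsilon).
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:ratio}. Inequality \eqref{eq:stable} is not new. It is a form of the generalized Wielandt inequality of Bauer and Householder \cite{bauer1960}; see Lin and Sinnamon \cite[Theorem 2.6 and (2.12)]{lin2012}, and D\"umbgen \cite{duembgen1998} for bounds of this kind on partial correlations. The purpose of \eqref{eq:ratio} is to make the inequality immediate.

\subsection{The Probability of the Event}
\begin{proposition}\label{prop:event}
For $N\ge2$ and $0<\varepsilon<1$,
\[
P(E_\varepsilon\text{ fails})\le 2\cdot3^n\,e^{-(N-1)\varepsilon^2/32}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:event}. Such bounds are standard and are usually proved with a net on the sphere \cite[Theorem 5.39]{vershynin2012}. We use the volume comparison behind that proof directly, by averaging over the unit ball. Averaging over directions in place of a net is also familiar from PAC-Bayesian arguments such as \cite{oliveira2016}.

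\section{Consistency in High Dimension}\label{sec:consistency}
\subsection{Recover the Skeleton}
The graph, the Gaussian distribution and the dimension $n=n_N$ may now depend on $N$. We assume the following.

\begin{itemize}
\item[(C1)] The distribution is faithful to $G$.
\item[(C2)] $n_N=O(N^d)$ for some $0<d<1$.
\item[(C3)] Every nonzero partial correlation satisfies $|\rho_{ij\cdot\mathcal K}|\ge c_N$, where $0<c_N\le1$ and $c_N^{-1}=O(N^b)$ for some $0<b<(1-d)/2$.
\end{itemize}

\begin{theorem}\label{thm:skeleton}
Assume (C1)--(C3) and let $\alpha=2(1-\Phi(\sqrt N c_N/2))$. Whenever $N\ge2n_N+2$,
\begin{equation}\label{eq:finite}
P(\widehat G_{skeleton}\ne G_{skeleton})\le 2\cdot3^{n_N}e^{-(N-1)c_N^2/512}.
\end{equation}
As $N\to\infty$ we have $\alpha\to0$ and, for some constant $C>0$,
\[
P(\widehat G_{skeleton}=G_{skeleton})=1-O(e^{-CN^{1-2b}}).
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}.

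\medskip
\textbf{Comparison with Theorem 3 of \cite{zhang2021}.} The asymptotic conclusion and the choice of $\alpha$ are the same. That theorem makes two further assumptions: all $|\rho_{ij\cdot\mathcal K}|$ are at most a constant $M<1$, and the maximal separating sets satisfy a growth condition, (C4). Positive definiteness of $\Sigma$ is implicit there, since a null vector of minimal support would give a constant variable or a partial correlation $\pm1$.

The condition on $c_N$ is printed in \cite{zhang2021} as $c_N=O(N^{-b})$, but its proof uses it as a lower bound, as in \cite{kalisch2007} and in (C3). An upper bound alone cannot suffice: for two variables with correlation $1/N$ and any $\alpha\to0$, the edge is deleted with probability tending to one.

\medskip
\textbf{Comparison with earlier proofs.} The proof in \cite{zhang2021} has three probabilistic lemmas, resting on Hotelling's density, Fisher's theorem on partial correlations and a Taylor approximation of $F_z$. It also constructs maximal separating sets to locate the stage at which each edge is deleted, and counts two families of tests. None of these steps occurs here. The only sampling distribution we use is that of the variance of a univariate normal sample.

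One could shorten that proof with the tail bound of \cite[Lemma C.1]{wang2024}. This would still require a bivariate concentration and perturbation argument, the distributional reduction from partial to ordinary correlations, and a sum over the tests. The single event of \cite[Theorem 2]{harris2012} gives an exponent of order $\lambda^4Nc_N^2/n^2$ when all conditioning sets are allowed, where $\lambda$ is the smallest eigenvalue of the correlation matrix. It therefore needs $2d+2b<1$ even when $\lambda$ is bounded below, whereas the theorem allows $d+2b<1$. Finally, the proof of the generalized Wielandt inequality in \cite{lin2012} chooses a basis orthogonal for two inner products and differentiates an auxiliary function. Formula \eqref{eq:ratio} needs only the AM--GM inequality, and it includes the conditioning.

\subsection{Recover the CPDAG}
Theorem~\ref{thm:skeleton} is proved on an event where every test is correct. The same event gives Theorem 4 of \cite{zhang2021}.

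\begin{theorem}\label{thm:cpdag}
With the assumptions and the level $\alpha$ of Theorem~\ref{thm:skeleton}, the bound \eqref{eq:finite} also holds for $P(\widehat G_{CPDAG}\ne G_{CPDAG})$. In particular, for some constant $C>0$,
\[
P(\widehat G_{CPDAG}=G_{CPDAG})=1-O(e^{-CN^{1-2b}}).
\]
\end{theorem}

The two theorems are proved together in Appendix~\ref{app:main}.

\section{Conclusion}\label{sec:conclusion}
The reverse order pruning PC algorithm is consistent because, under (C2) and (C3), the sample is large enough to estimate the variance in every direction with relative error $c_N/4$. Formula \eqref{eq:ratio} turns this into the correctness of all tests, whether or not they are performed. The same bound therefore holds for any algorithm that uses the data only through the tests \eqref{eq:test} and whose oracle version is correct. The bound \eqref{eq:finite} is specific to the regime of \cite{zhang2021}, and says nothing about the sparse regime $n>N$ of \cite{kalisch2007}.

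\appendix

\section{Proof of Proposition \ref{prop:oracle}}\label{app:oracle}
\begin{proof}
Adjacent nodes are never $d$-separated, so $U$ contains $G_{skeleton}$ at all times.

Let $i,j$ be non-adjacent in $G$, labeled so that $i$ is not a descendant of $j$. Let $\mathcal K$ consist of the parents of $j$ that lie on a path between $i$ and $j$ in $G$. A path from $j$ to $i$ whose first step goes to a parent of $j$ is blocked at that parent, which is a non-collider in $\mathcal K$. A path whose first step goes to a child of $j$ cannot be directed all the way to $i$. Its first collider is then a descendant of $j$, and by acyclicity neither this collider nor any of its descendants is in $\mathcal K$. So $\mathcal K$ $d$-separates $i$ and $j$. Since $U$ contains $G_{skeleton}$, we always have $\mathcal K\subseteq adj(U,i,j)\cap path(U,i,j)$. If the edge $i-j$ survives until stage $l=|\mathcal K|$, it is therefore deleted in that stage. Hence Phase I returns $G_{skeleton}$.

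Now let $i-k-j$ be a path with $i,j$ non-adjacent. At least one set is recorded for $i,j$. Each such set blocks this path, so it contains $k$ if and only if $k$ is a non-collider. Phase II thus orients exactly the $v$-structures of $G$, and Meek's rules return $G_{CPDAG}$.
\end{proof}

\section{Proof of Proposition \ref{prop:ratio}}\label{app:ratio}
\begin{proof}
Completing the square in the free coordinates $x_{\mathcal K}$ of \eqref{eq:V} gives $V_A(s)=h_{11}+2sh_{12}+s^2h_{22}$, in the notation of \eqref{eq:schur}. Hence
\[
\frac12\ln\frac{V_A(s)}{V_A(-s)}=F_z\Big(\frac{2sh_{12}}{h_{11}+s^2h_{22}}\Big).
\]
By the AM--GM inequality the argument of $F_z$ is at most $|h_{12}|/\sqrt{h_{11}h_{22}}$, with equality at one of $s=\pm\sqrt{h_{11}/h_{22}}$. Since $F_z$ is odd and increasing, this proves \eqref{eq:ratio}.

On $E_\varepsilon$, taking minima in \eqref{eq:event} gives $1-\varepsilon\le V_{\widehat\Sigma}(s)/V_\Sigma(s)\le1+\varepsilon$ for all $s$. The functions maximized in \eqref{eq:ratio} for $A=\widehat\Sigma$ and $A=\Sigma$ thus differ by at most $\frac12\ln\frac{1+\varepsilon}{1-\varepsilon}=F_z(\varepsilon)$, and so do their maxima.
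\end{proof}

\section{Proof of Proposition \ref{prop:event}}\label{app:event}
\begin{proof}
Multiplying the observations by $\Sigma^{-1/2}$ does not change $E_\varepsilon$, so assume $\Sigma=I$. Put $D=\widehat\Sigma-I$ and $m=N-1$, and call $x\in\mathbb R^n$ \textit{bad} if $|x^TDx|>\varepsilon\|x\|^2/2$.

For fixed $x\ne0$, the variable $Y=m\,x^T\widehat\Sigma x/\|x\|^2$ is $m$ times the sample variance of $N$ independent normal observations with a common mean and variance $1$. So $Y\sim\chi^2_m$. For $|t|\le1/4$ we have $\mathbb E e^{t(Y-m)}=e^{-mt}(1-2t)^{-m/2}\le e^{2mt^2}$, because $-\ln(1-u)\le u+u^2$ for $|u|\le1/2$. Markov's inequality with $t=\pm\varepsilon/8$ gives
\[
P(x\text{ is bad})=P(|Y-m|>m\varepsilon/2)\le2e^{-m\varepsilon^2/32}.
\]

If $E_\varepsilon$ fails, then $D$ has a unit eigenvector $v$ whose eigenvalue has modulus $\|D\|>\varepsilon$, where $\|D\|$ is the spectral norm. Every $x\ne0$ at an angle $\theta\le\pi/6$ from $v$ is then bad, since splitting $x$ along $v$ and $v^\perp$ gives
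\[
|x^TDx|\ge\|D\|\,\|x\|^2(\cos^2\theta-\sin^2\theta)>\varepsilon\|x\|^2/2.
\]
This cone contains the ball of radius $1/3$ centered at $2v/3$, which lies in the unit ball and fills a fraction $3^{-n}$ of its volume. By Fubini's theorem,
\[
3^{-n}P(E_\varepsilon\text{ fails})\le\mathbb E[\text{fraction of the unit ball that is bad}]\le2e^{-m\varepsilon^2/32}.\qedhere
\]
\end{proof}

\section{Proof of Theorems \ref{thm:skeleton} and \ref{thm:cpdag}}\label{app:main}
\begin{proof}
Write $c=c_N$ and let $N\ge2n+2$. Since $N-|\mathcal K|-3\ge N-n-1\ge N/2$, every threshold in \eqref{eq:test} satisfies
\[
\frac c2\le\tau_{\mathcal K}=\frac c2\sqrt{\frac{N}{N-|\mathcal K|-3}}\le\frac c{\sqrt2}.
\]
Suppose $E_{c/4}$ holds. As $t\le F_z(t)\le t/(1-t^2)$ on $[0,1)$, we have $F_z(c/4)\le4c/15$. By \eqref{eq:stable} and (C3),
\begin{align*}
\rho_{ij\cdot\mathcal K}=0&\ \Longrightarrow\ |F_z(r_{ij\cdot\mathcal K})|\le\tfrac4{15}c<\tau_{\mathcal K},\\
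\rho_{ij\cdot\mathcal K}\ne0&\ \Longrightarrow\ |F_z(r_{ij\cdot\mathcal K})|\ge\tfrac{11}{15}c>\tau_{\mathcal K}.
\end{align*}
By (C1) all tests are correct, and by Proposition~\ref{prop:oracle} so are both outputs. Proposition~\ref{prop:event} with $\varepsilon=c/4$ now gives \eqref{eq:finite} for the skeleton and for the CPDAG.

Finally, (C3) gives $c_N\ge\kappa N^{-b}$ for some $\kappa>0$. Hence $\sqrt Nc_N\to\infty$ and $\alpha\to0$. Since $d<1-2b$, (C2) gives $n_N=o(N^{1-2b})$. For large $N$ we therefore have $N\ge2n_N+2$, and the right side of \eqref{eq:finite} is at most $2e^{-CN^{1-2b}}$ with $C=\kappa^2/1024$.
\end{proof}

\end{document}
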